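# When More Hay Helps: Phase Transitions for Finding a Needle over a Large Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iid sequence of length $N$ with unknown pmf $p_1$ is hidden among $M$ sequences with unknown pmf $p_0$, over an alphabet that may be much larger than $N$. We show that the detection threshold is set by a divergence between Poisson mixtures, and we give a detector that attains it with the exact constant. This divergence can itself depend on $M$. As a result, the probability of error can alternate between 0 and 1 any number of times as the clutter increases.

**Keywords:** outlier detection, large alphabets, Poisson mixtures, nonparametric maximum likelihood, phase transition.

## 1 Introduction

Jedynak and Karakos (2006), building on the road tracking model of Yuille and Coughlan (2000), proved that one outlying sequence can be found among $M$ others up to the point $\log M\approx ND(p_1,p_0)$, whether or not the pmfs are known. Their detector learns $p_0$ from the clutter, so every distractor is both a competitor and a training sample. On a fixed alphabet, the second role has no effect on the threshold. We ask whether it can prevail on a large one. Can a needle that is lost in a haystack be found in a larger haystack, and where exactly do the transitions occur?

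For fixed alphabets, the problem has been refined by Li et al. (2014) and, with $M$ growing, by Geiger et al. (2026). Wang (2026) treats a related test with $M$ exponential. For large alphabets, Acharya et al. (2014) bound the order of the sequence length needed to find an outlier.

The closest remaining work tests one sequence against a known $p_0$. Quine and Robinson (1985) compare two particular statistics. Huang and Meyn (2013) find worst-case error exponents for uniform $p_0$ and sparse samples. Zhang (2026) finds worst-case sample sizes for every $p_0$, up to constant factors. For uniform $p_0$, Blanc et al. (2025) match a test that knows $p_1$ up to relabeling, at the cost of a polylogarithmic factor in $N$.

We use the relabeling benchmark too. For superpolynomial $M$ we compute its threshold explicitly, and we attain it within a factor $1+o(1)$, with $p_0$ unknown and not necessarily uniform. We then show that any odd number of phase transitions can occur, at any prescribed rates. To our knowledge, both results are new.

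The data form an $(M+1)\times N$ matrix of independent random variables (rvs) with values in an alphabet $\mathcal X$ of size $K\ge2$. One line, the *target*, has entries with pmf $p_1$, and its index $t$ is uniformly distributed. The other lines, the *distractors*, have entries with pmf $p_0>0$. A detector is an estimator of $t$. It is *symmetric* if its output is unchanged when one permutation of $\mathcal X$ is applied to all entries, that is, if it ignores the names of the symbols. The plug-in detector of Jedynak and Karakos is symmetric.

Logarithms are natural, and $D$ is the Kullback-Leibler divergence. Limits are taken as $N\to\infty$, with $M,\mathcal X,p_0,p_1$ all depending on $N$. The theorems assume

$$\ell\triangleq\log\frac{N}{\min_xp_0(x)}=o(\log M).\tag{1}$$

Thus $N$, $K$ and $1/\min p_0$ are all $M^{o(1)}$. We always have $\ell\ge\log(NK)\ge1$ for $N\ge2$.

## 2 Distributions Known up to a Relabeling

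Let $\mathcal B$ be a partition of $\mathcal X$ into $B$ *cells*. Write $\pi_\mu$ for the Poisson pmf with mean $\mu\ge0$. For a symbol $x$ and a cell $b$, put

$$\mu_x=Np_1(x),\qquad \lambda_b=\frac{Np_0(b)}{|b|},\qquad g_b=\frac1{|b|}\sum_{x\in b}\pi_{\mu_x}.\tag{2}$$

The quantity that replaces $ND(p_1,p_0)$ is

$$\Phi=\Phi(\mathcal B)=\sum_{b\in\mathcal B}\Phi_b,\qquad \Phi_b=|b|\,D(g_b,\pi_{\lambda_b}).\tag{3}$$

The precision of the results depends on the *width* and the *complexity* of the partition,

$$\delta=\max_{b}\max_{x,y\in b}\log\frac{p_0(x)}{p_0(y)},\qquad \kappa=B\ell+N\delta^2.\tag{4}$$

**Theorem 1** *Suppose that*

$$\frac{\sqrt{\log M}-\sqrt\Phi}{\sqrt\kappa}\to+\infty.\tag{5}$$

*(a) Let the target have pmf $p_1\circ\sigma$, where $\sigma$ is unobserved and uniform among the permutations that map each cell onto itself. Then the probability of error of every detector tends to 1, even if the detector is given $p_0$, $p_1$ and $\mathcal B$.*

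*(b) If also $MN\delta^2\to0$, then the probability of error of every symmetric detector tends to 1 at the pair $(p_0,p_1)$ itself, even if the detector is designed for that pair.*

Here is a heuristic explanation. A detector that cannot tell the symbols of a cell apart sees only how many of them occur $0,1,2,\dots$ times in a line. This histogram is close to $\pi_{\lambda_b}$ for a distractor and to $g_b$ for the target. Sanov's theorem, applied to the symbols instead of the samples, suggests that a distractor imitates the target with probability $e^{-\Phi}$. The proof in Section 6 takes another route, since it must cover all ratios of $N$ to $K$.

To compare $\Phi$ with the classical threshold, let $q$ be $p_0$ averaged over each cell, so that $q=p_0$ when $\delta=0$. Since $ND(p_1,q)=\sum_b\sum_{x\in b}D(\pi_{\mu_x},\pi_{\lambda_b})$, we have

$$0\le ND(p_1,q)-\Phi=\sum_b\sum_{x\in b}D(\pi_{\mu_x},g_b)\le K\left(1+\log\Big(1+\frac NK\Big)\right).\tag{6}$$

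The inner sum is $|b|$ times the mutual information between a random symbol of $b$ and its Poisson count. The last bound follows by concavity, because a pmf on $\{0,1,\dots\}$ with mean $m$ has entropy at most $1+\log(1+m)$. In particular, the loss is $o(N)$ when $K=o(N)$.

## 3 Unknown Distributions

We now build one detector that reaches the limit of Theorem 1 without being given $p_0$, $p_1$ or $\mathcal B$.

Let $n_m(x)$ be the number of occurrences of $x$ in line $m$, and let $\hat p_{(m)}$ be the empirical pmf of all the other lines. Sort the symbols by $\hat p_{(m)}$. A *candidate* partition $\mathcal C$ is obtained by cutting this list into consecutive pieces without separating equal values. Let $\hat\lambda_c$ and $\hat\delta(\mathcal C)$ be as in (2) and (4), with $\hat p_{(m)}$ in place of $p_0$. Define

$$W_m(\mathcal C)=\sum_{c\in\mathcal C}\ \sup_G\ \sum_{x\in c}\log\frac{\pi_G(n_m(x))}{\pi_{\hat\lambda_c}(n_m(x))}\ \ge0,\tag{7}$$

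where $G$ ranges over the probability measures on $[0,N]$ and $\pi_G=\int\pi_\mu\,dG(\mu)$. The maximizing $G$ is the estimator of Kiefer and Wolfowitz (1956), which Han et al. (2025) used to estimate pmfs on large alphabets. The *reward* of line $m$ is

$$r_m=\max_{\mathcal C}\left\{\sqrt{W_m(\mathcal C)}-7\sqrt{|\mathcal C|\log(NK)}-\hat\delta(\mathcal C)\sqrt N\right\},\tag{8}$$

with $r_m=0$ if $\hat p_{(m)}$ vanishes somewhere. The detector $t^*$ returns the first line with the largest reward. It is symmetric. We write $e^*(M,N)=\mathbb P(t^*\ne t)$.

Call $\mathcal B$ *visible* if, for some fixed $\varepsilon>0$ and all large $N$, its cells can be ordered so that $p_0(y)-p_0(x)\ge M^{-1/2+\varepsilon}$ whenever $y$ lies in a later cell than $x$.

**Theorem 2** *If some visible partition satisfies*

$$\frac{\sqrt\Phi-\sqrt{\log M}}{\sqrt\kappa}\to+\infty,\tag{9}$$

*then $e^*(M,N)\to0$.*

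For uniform $p_0$, take a single cell. Theorems 1 and 2 then place the transition at $\log M=\Phi$, within a window of order at most $\sqrt{\ell\Phi}+\ell$, for every $p_1$ and every alphabet size.

*Note:* Every $p_0$ has a visible partition with $\kappa=O(N^{1/3}\ell^2)$. Indeed, cover $[0,\ell]$ by intervals of length $N^{-1/3}$. Each contains a gap of length $N^{-1/3}/(K+1)$ free of values of $-\log p_0$, and we cut there. Moreover, $\Phi$ is unchanged when $p_1$ is relabeled within cells. Hence, for *arbitrary* $p_0$ and $\log M\gg N^{1/3}\ell^2$, the detector $t^*$ attains the exact threshold for succeeding against all these relabelings.

When $p_0$ takes fewer values, we can say what happens at each individual pair. For $s>0$, sort the symbols by $p_0$ and cut wherever two consecutive values differ by at least $s^{-1/2}$. Call this partition $\mathcal B_s$, and put $\Phi[s]=\Phi(\mathcal B_s)$.

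**Theorem 3** *Suppose that $p_0$ takes $K_0$ distinct values, with $K_0\ell=o(\log M)$. If, for some $\varepsilon\in(0,1)$ and all large $N$,*

$$\Phi[M^{1-\varepsilon}]\ge(1+\varepsilon)\log M,\tag{10}$$

*then $e^*(M,N)\to0$. If, for some $\varepsilon\in(0,1)$ and all large $N$,*

$$\Phi[M^{1+\varepsilon}]\le(1-\varepsilon)\log M,\tag{11}$$

*then the probability of error of every symmetric detector tends to 1.*

For fixed pmfs, (6) gives back the threshold $ND(p_1,p_0)$. In general, the condition for success reads $\log M<\Phi[M]$, with $M$ on both sides. The left side measures the competition from the distractors. The right side measures what they teach: a larger haystack separates more symbols by their frequencies. The two sides can cross repeatedly.

**Theorem 4** *Let $0<a_1<a_2<\dots<a_{2J+1}$. There is a sequence of pairs $(p_0,p_1)$, with $K=O(N)$, $p_1/p_0$ bounded and $D(p_1,p_0)\to a_{2J+1}$, such that the following holds for $M=\lceil e^{RN}\rceil$.*

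*(a) If $R\in(0,a_1)\cup(a_2,a_3)\cup\dots\cup(a_{2J},a_{2J+1})$, then $e^*(M,N)\to0$.*

*(b) If $R\in(a_1,a_2)\cup(a_3,a_4)\cup\dots\cup(a_{2J+1},\infty)$, then the probability of error of every symmetric detector tends to 1.*

This cannot happen to a detector that is given $p_0$ and may use the names of the symbols, since it could simulate the additional distractors.

## 4 Examples

**A target that uses part of the alphabet.** Let $p_0$ be uniform, and let $p_1$ be uniform on a fraction $\theta$ of the symbols. With $\lambda=N/K$ and $c=\theta(1-e^{-\lambda/\theta})$, the critical rate $\Phi/N$ equals

$$\varphi(\theta,\lambda)=\frac{(1-c)\log(1-c)+(\lambda-c)\log(1/\theta)+\lambda e^{-\lambda/\theta}}{\lambda}.\tag{12}$$

For $\theta=1/2$, the rate with known pmfs is $\log2\simeq0.693$. With unknown pmfs, (12) gives:

| $K/N$ | 0.1 | 0.25 | 1 | 4 | 10 |
|---|---|---|---|---|---|
| critical rate | 0.624 | 0.520 | 0.207 | 0.050 | 0.020 |

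As $K/N\to\infty$, $\Phi\sim(\log2-\frac12)N^2/K$. This is the scale found by Huang and Meyn (2013).

**The plug-in detector can fail at every rate.** Let $\mathcal X=\{0\}\cup A$ with $|A|=N^3$. Take $p_0(0)=1/2$ and $p_1(0)=3/4$, with the remaining mass spread evenly on $A$. The partition into $\{0\}$ and $A$ gives $\Phi=ND(p_1,p_0)$, so $t^*$ loses nothing.

The plug-in reward is the divergence of a line's empirical pmf from $\hat p_{(m)}$. For a line with a fraction $w$ of its entries in $A$, none repeated, it equals $2w\log N+O(1)$, by (19) below. Thus any given distractor beats the target with probability tending to 1.

**Assumption (1) is needed.** Let $p_0$ be uniform on $N^3$ symbols. Fix $\beta>0$, and let $p_1$ be $(1-\beta/N)p_0$ plus mass $\beta/N$ on one symbol. Lemma 3 below gives $\Phi\ge(2\beta-8+o(1))\log N$. So for any fixed $\gamma>0$, (10) holds with $M=\lceil N^\gamma\rceil$ once $\beta$ is large. Yet the target is a pure sample from $p_0$ with probability tending to $e^{-\beta}$, so no detector has vanishing error.

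**A bound on $K_0$ is needed.** Let $K=N$ be even, let $p_0(x)\propto1+x/N^2$ for $1\le x\le N$, and let $p_1$ be uniform on half of the symbols. Then (10) holds at every rate $0<R<\log2$. Theorem 1(a) with one cell shows that no detector succeeds for all choices of the half when $R>0.21$. So Theorem 3 cannot be extended to $K_0=O(\log M)$.

**More hay can help without nearly equal probabilities.** This elementary example lies outside assumption (1). Fix $a>\log2$ and two disjoint sets $A,A'$ of size $\lceil e^{aN}\rceil$. Let $p_0$ put mass $1/2$ on an extra symbol $0$ and spread the rest evenly on $A$. Let $p_1$ be uniform on $A'$. Choose the line with the most entries that occur in no other line.

This rule succeeds for $0<R<\log2$, because with high probability every distractor contains $0$. It also succeeds for $R>a$, because with high probability every symbol of $A\cup\{0\}$ occurs in several distractors.

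For $\log2<R<a$, replace the target's symbols by their images under a bijection $A'\to A$. Except with probability $MN^2/|A|\to0$, this is a relabeling of the matrix. The new target has the law of a distractor conditioned to avoid $0$, and the number of such distractors tends to infinity. Hence every symmetric detector fails.

## 5 Conclusions

On a large alphabet, not knowing the pmfs has a first-order cost, given by the mutual information in (6). The detector $t^*$ attains the resulting threshold. It does so at each pair when $p_0$ takes $o(\ell^{-1}\log M)$ values, and in the worst case over local relabelings for general $p_0$ when $\log M\gg N^{1/3}\ell^2$. Since the clutter determines which symbols can be told apart, the rates at which detection succeeds need not form an interval. We have not determined the limiting error inside the transition window, or the behavior for polynomial $M$.

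## 6 Proofs

We write $Y=O_P(a)$ when $Y/a$ is bounded in probability. For a pmf $p$, let $\Pi_p$ be the law of independent Poisson counts with means $Np(x)$. The counts of a line with law $p^N$ follow $\Pi_p$ conditioned on having total $N$. Since $1/\pi_N(N)\le e\sqrt N\le NK$, every event $E$ determined by the counts satisfies

$$p^N(E)\le NK\,\Pi_p(E)\le e^\ell\,\Pi_p(E).\tag{13}$$

Four lemmas are needed, none of which involves $M$. The first is a standard change of measure; compare Bun and Steinke (2016).

**Lemma 1** *Suppose that $|\log(p/q)|\le\delta$. Then $D(p,q)\le\delta^2/2$. Moreover, for $v\ge0$, if $q^N(E)\le e^{-(v+\delta\sqrt N)^2}$ then $p^N(E)\le e^{-v^2}$.*

**Proof of Lemma 1:** Hoeffding's lemma gives $\mathbb E_p(p/q)^s\le e^{sD(p,q)+s^2\delta^2/2}$. Taking $s=-1$ proves the first claim. For $s>0$ it follows that $\mathbb E_q(p/q)^{1+s}\le e^{s(1+s)\delta^2}$. By Hölder's inequality,

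$$p^N(E)\le q^N(E)^{s/(1+s)}e^{sN\delta^2}.$$

Take $s=v/(\delta\sqrt N)$. The cases $v=0$ and $\delta=0$ are trivial. ■

The next lemma bounds the cost of the supremum in (7), uniformly in the Poisson mean. It uses the convexity of the likelihood ratio, as Blanc et al. (2025) do. It also uses the decomposition of a convex minorant going back to Spitzer (1956), which Groeneboom and Pyke (1983) applied to empirical distributions.

**Lemma 2** *Let $\xi_1,\dots,\xi_k$ be iid with pmf $\pi_\lambda$, $\lambda>0$, and let $W=\sup_G\sum_i\log(\pi_G(\xi_i)/\pi_\lambda(\xi_i))$. For $0<s<1$,*

$$\mathbb Ee^{sW}\le\exp\left(\frac{1+4\log(k+1)}{1-s}\right).\tag{14}$$

**Proof of Lemma 2:** Generate the $\xi_i$ by applying the quantile function of $\pi_\lambda$ to uniform rvs, with order statistics $U_1<\dots<U_k$. Their $k+1$ spacings can be written $\tau_i/\sum_j\tau_j$, with $\tau_1,\dots,\tau_{k+1}$ iid standard exponential. Define

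$$V(\tau_1,\dots,\tau_j)=\max_{h_1\ge\dots\ge h_j>0}\ \sum_{i=1}^j\big[\log h_i-(h_i-1)\tau_i\big],$$

with $V=0$ for an empty list.

For any $G$, the ratio $\pi_G(n)/\pi_\lambda(n)=\int e^{\lambda-\mu}(\mu/\lambda)^n\,dG(\mu)$ is convex in $n$. Composed with the quantile function, it is a probability density $h$ on $(0,1)$ that is first nonincreasing and then nondecreasing. Put $h_i=h(U_i)$, and let $j$ be the number of $U_i$ in the first part. Since $\int h=1$,

$$\sum_{i\le j}h_i\tau_i+\sum_{i>j}h_i\tau_{i+1}\le\sum_{i=1}^{k+1}\tau_i.$$

Adding the nonnegative difference of the two sides to $\sum_i\log h_i$ gives

$$W\le\max_{0\le j\le k}\big\{V(\tau_1,\dots,\tau_j)+\tau_{j+1}+V(\tau_{k+1},\dots,\tau_{j+2})\big\}.\tag{15}$$

Split the maximizer in $V$ into maximal runs of equal values. Consider a run of length $r$ on which the $\tau_i$ have average $\bar\tau$. Varying its common value shows that this value is $1/\bar\tau$. The run therefore contributes $rI(\bar\tau)$, where $I(u)=u-1-\log u$, and the averages of successive runs increase strictly. Raising the value on an initial segment of the run shows that every such segment has average at least $\bar\tau$. Call a block of consecutive $\tau_i$ with this last property *good*.

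Almost surely, exactly one of the $r$ cyclic shifts of a block of $r$ iid exponentials is good. So the block is good with conditional probability $1/r$ given $\bar\tau$. Chernoff's bound gives $\mathbb P(rI(\bar\tau)>v)\le2e^{-v}$, whence $\mathbb Ee^{srI(\bar\tau)}\le2/(1-s)$.

Now sum over all ways of cutting the list into $m$ good blocks with increasing averages. Once the block lengths are summed over, the ordering constraint contributes a factor $1/m!$ by symmetry. For $0<z<1$,

$$\sum_{j\ge0}z^j\,\mathbb Ee^{sV(\tau_1,\dots,\tau_j)}\le\sum_{m\ge0}\frac1{m!}\left(\frac2{1-s}\sum_{r\ge1}\frac{z^r}r\right)^m=(1-z)^{-2/(1-s)}.$$

For each $j$, the three terms in (15) are independent. Bounding the maximum of the exponentials by their sum, we obtain

$$\mathbb Ee^{sW}\le(1-s)^{-1}z^{-k}(1-z)^{-4/(1-s)}.$$

Take $z=k/(k+1)$, and use $z^{-k}\le e$ and $e/(1-s)\le e^{1/(1-s)}$. ■

For a line with counts $n(x)$, and for $x\in b$, define

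$$S=\sum_b\sum_{x\in b}\log\frac{g_b(n(x))}{\pi_{\lambda_b}(n(x))},\qquad d_x=D(\pi_{\mu_x},\pi_{\lambda_b}).$$

**Lemma 3** *For $x\in b$, $d_x\le\Phi_b+2\ell$. Under $p_1^N$,*

$$S=\Phi+O_P(\sqrt{\ell\Phi}+\ell).\tag{16}$$

**Proof of Lemma 3:** We first work under $\Pi_{p_1}$, where $\mathbb ES=\Phi$. Let $\psi(y)=e^{-y}-1+y$. Then

$$y^2\le(2+y_+)\psi(y).\tag{17}$$

For $y\le0$ this follows from Taylor's formula, and for $y>0$ from $e^{-y}\ge(2-y)/(2+y)$.

Fix $x\in b$. Write $\mu=\mu_x$ and $\lambda=\lambda_b$, and let $\xi$ be the count of $x$. Its term in $S$ is $Y=T+Z$, where

$$T=\log\frac{\pi_\mu(\xi)}{\pi_\lambda(\xi)},\qquad Z=\log\frac{g_b(\xi)}{\pi_\mu(\xi)}.$$

We have $Z\ge-\ell$ because $g_b\ge\pi_\mu/K$, and $\mathbb P(Z>v)\le e^{-v}$ by Markov's inequality. Put $\psi_x=\mathbb E\psi(Y)\ge0$. Since the $\pi_{\mu_x}$ average to $g_b$, we have $\sum_{x\in b}\psi_x\le\Phi_b$. Hence

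$$d_x=\mathbb ET\le\mathbb EY+\ell\le\psi_x+1+\ell\le\Phi_b+2\ell,$$

which is the first claim.

Next we bound the variance of $Y$. It is zero if $\mu=0$, so let $\mu>0$. Write $Y=F+Y'$, with $F=(T-2\ell)_+$ and $Y'=\min(Y,Z+2\ell)$.

Either $Y'=Y$ or $0<Y'<Y$, so $\psi(Y')\le\psi(Y)$. If $Y'\le3\ell$, then (17) gives $Y'^2\le5\ell\psi(Y)$. Otherwise $Z>\ell$ and $Y'\le3Z$. Therefore

$$\mathbb EY'^2\le5\ell\psi_x+9\,\mathbb E[Z^2;Z>\ell]\le5\ell\psi_x+45\ell^2/K.$$

For $F$, put $a=\log(\mu/\lambda)\le\ell$. Then $T=a\xi-\mu+\lambda$ and $d_x=\mu\psi(a)$, so $\mu a^2\le3\ell d_x$ by (17). The Poincaré inequality for the Poisson law (see Bobkov and Ledoux, 1998) states that

$$\operatorname{Var}F(\xi)\le\mu\,\mathbb E(F(\xi+1)-F(\xi))^2=\mathbb E\big[\xi\,(F(\xi)-F(\xi-1))^2\big].$$

Use the first form if $a\le0$ and the second if $a>0$. In each case the increment vanishes outside $H=\{T>2\ell\}$ and has absolute value at most $|a|$. For $a>0$ we also have $a^2\xi=a(T+\mu-\lambda)\le aT+\mu a^2$. Thus

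$$\operatorname{Var}F\le a_+\mathbb E[T;H]+\mu a^2\,\mathbb P(H)\le4\ell\,\mathbb E[T;H],$$

where we used $d_x\mathbb P(H)=\mathbb E[T]\,\mathbb P(H)\le\mathbb E[T;H]$. On $H$ we have $Y\ge T/2\ge1$, so $\psi(Y)\ge Y/3\ge T/6$. This gives $\operatorname{Var}F\le24\ell\psi_x$. Summing over the symbols,

$$\sum_x\operatorname{Var}Y\le58\,\ell\Phi+90\,\ell^2.\tag{18}$$

It remains to pass to $p_1^N$. Let $x_*$ maximize $p_1$. Assign the other symbols one at a time to the lighter of two sets. The final masses differ by at most $p_1(x_*)$, so each is at most $1/2$.

For either set $U$, the law of $(n(x))_{x\in U}$ under $p_1^N$ has density $\pi_\nu(N-\sum_Un(x))/\pi_N(N)$ with respect to its law under $\Pi_{p_1}$, where $\nu=N(1-p_1(U))\ge N/2$. By Stirling's formula, this density is bounded by an absolute constant. By (18) and Chebyshev's inequality, the part of $S$ coming from $U$ is within $O_P(\sqrt{\ell\Phi}+\ell)$ of its Poisson mean.

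The count of $x_*$ is binomial. Its $T$ has mean $d_{x_*}$ and variance at most $\mu a^2\le3\ell(\Phi+2\ell)$. Its $Z$ is $O_P(\ell)$, by (13). Finally, the Poisson mean of its $Y$ lies in $[d_{x_*}-\ell,d_{x_*}]$. Adding the three parts proves (16). ■

The last lemma is a variant of the mean-field bounds of Liang and Han (2025). Its first step, through the permanent, is due to Han and Niles-Weed (2024). We include a direct proof of the form we need.

**Lemma 4** *Let $b$ be a cell of size $k$. Let $\bar\Pi_b$ be the average of $\bigotimes_{x\in b}\pi_{\mu_{\sigma(x)}}$ over the permutations $\sigma$ of $b$. Then*

$$\Delta_b\triangleq\log\sum_n\frac{\bar\Pi_b(n)^2}{g_b^{\otimes k}(n)}\le8\ell+4\sqrt{\ell\Phi_b}.$$

**Proof of Lemma 4:** Terms of the form $0/0$ are omitted. For $U\subseteq b$, define

$$A^U_{xy}=\sum_j\frac{\pi_{\mu_x}(j)\,\pi_{\mu_y}(j)}{\sum_{x'\in U}\pi_{\mu_{x'}}(j)},\qquad x,y\in U.$$

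This matrix is stochastic and positive semidefinite. Let $\alpha_1,\dots,\alpha_k\in[0,1]$ be the eigenvalues of $A^b$. Expanding the square gives $e^{\Delta_b}=(k^k/k!)\operatorname{per}A^b$.

By Wick's formula, $\operatorname{per}A^b=\mathbb E\prod_x|\zeta_x|^2$ for a circular complex Gaussian vector $\zeta$ with covariance $A^b$. By the inequality of arithmetic and geometric means, for $0<z<1$,

$$e^{\Delta_b}\le\frac{\mathbb E\|\zeta\|^{2k}}{k!}\le z^{-k}\,\mathbb Ee^{z\|\zeta\|^2}=z^{-k}\prod_i(1-z\alpha_i)^{-1}.$$

Take $z=1-e^{-\ell}\ge k/(k+1)$. Since $1-z\alpha_i\ge\max(1-\alpha_i,e^{-\ell})$,

$$\Delta_b\le1+\int_0^\ell\#\{i:1-\alpha_i<e^{-v}\}\,dv.$$

We now count these eigenvalues. By Lemma 3, $(\sqrt{\mu_x}-\sqrt{\lambda_b})^2\le d_x\le\rho^2$, where $\rho^2=\Phi_b+2\ell$. So $b$ splits into at most $1+2\rho/\sqrt v$ groups, in each of which $\sqrt{\mu_x}$ varies by at most $\sqrt v$. In a group $U$, the Cauchy-Schwarz inequality gives

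$$|U|A^U_{xy}\ge\Big(\sum_j\sqrt{\pi_{\mu_x}(j)\pi_{\mu_y}(j)}\Big)^2=e^{-(\sqrt{\mu_x}-\sqrt{\mu_y})^2}\ge e^{-v}.$$

The quadratic form of $\mathrm{Id}-A^U$ can be written in two ways:

$$Q_U(w)=\sum_j\min_{c\in\mathbb R}\sum_{x\in U}\pi_{\mu_x}(j)(w_x-c)^2=\frac12\sum_{x,y\in U}A^U_{xy}(w_x-w_y)^2.$$

The first shows that $Q_b\ge\sum_UQ_U$, the sum being over the groups. The second then gives $Q_b(w)\ge e^{-v}\|w\|^2$ whenever $w$ sums to zero on every group. By the Courant-Fischer theorem, the integrand is at most $1+2\rho/\sqrt v$. Hence $\Delta_b\le1+\ell+4\rho\sqrt\ell\le8\ell+4\sqrt{\ell\Phi_b}$. ■

**Proof of Theorem 1:** Let $\bar P$ be the average of $(p_1\circ\sigma)^N$ over $\sigma$. Put $\bar\Pi=\bigotimes_b\bar\Pi_b$ and $\Gamma=\bigotimes_bg_b^{\otimes|b|}$. With $q$ as in (6), a line with counts $n$ satisfies

$$\log\frac{\bar P}{q^N}=\log\frac{\bar\Pi(n)}{\Pi_q(n)}=S+\log\frac{\bar\Pi(n)}{\Gamma(n)}.$$

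By (13), Lemma 4 and the Cauchy-Schwarz inequality,

$$\mathbb E_{\bar P}[\bar\Pi/\Gamma]\le\exp\big(9B\ell+4\sqrt{B\ell\Phi}\big).$$

The statistic $S$ is invariant under $\sigma$, so (16) also holds under $\bar P$. With Markov's inequality, we obtain under $\bar P$

$$\log(\bar P/q^N)\le\Phi+O_P(\sqrt{\kappa\Phi}+\kappa).$$

Set $u=(\sqrt\Phi+\sqrt{\log M})/2$ and $v=u-\delta\sqrt N$. By (5), $(v-1-\sqrt\Phi)/\sqrt\kappa\to\infty$ and $\log M-u^2\to\infty$. The set of lines $E=\{\bar P>e^{u^2}p_0^N\}$ has $p_0^N(E)\le e^{-u^2}$, so $q^N(E)\le e^{-v^2}$ by Lemma 1. Consequently

$$\bar P(E)\le\bar P\big(\bar P>e^{(v-1)^2}q^N\big)+e^{(v-1)^2-v^2}\to0.$$

We finish with the usual converse argument of channel coding. Let $\mathbb P_0$ be the law under which all $M+1$ lines are distractors. For any detector $t'$,

$$\mathbb P(t'=t)\le\bar P(E)+\frac{e^{u^2}}{M+1}\sum_m\mathbb P_0(t'=m)=\bar P(E)+\frac{e^{u^2}}{M+1}\to0.$$

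This proves (a).

For (b), a symmetric detector has the same probability of success at $(p_0,p_1)$ and at $(p_0\circ\sigma,p_1\circ\sigma)$. By Lemma 1 and Pinsker's inequality, the latter differs from its probability of success at $(p_0,p_1\circ\sigma)$ by at most $\delta\sqrt{MN}/2\to0$. Average over $\sigma$ and apply (a). ■

**Proof of Theorem 2:** Condition on $t$. Let $\mathcal A_m$ be the event $\max_x|\hat p_{(m)}(x)-p_0(x)|\le2\sqrt{(\log M)/M}$. It does not involve line $m$. Apply Hoeffding's inequality to $\hat p_{(t)}$, and note that $|\hat p_{(m)}-\hat p_{(t)}|\le1/M$. This shows that all the $\mathcal A_m$ hold simultaneously with probability at least $1-2KM^{-2N}\to1$. By (1), for large $N$, the event $\mathcal A_m$ implies

$$\max_x\left|\log\frac{\hat p_{(m)}(x)}{p_0(x)}\right|\le\frac1N.\tag{19}$$

*The distractors.* Fix $m\ne t$ and condition on the other lines, assuming $\mathcal A_m$. The candidates are then fixed. Let $\mathcal C$ be one with $c$ cells, and let $\hat q$ be $\hat p_{(m)}$ averaged over its cells. Put $\Lambda=\log(NK)$ and $A=5c\Lambda$.

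Under $\Pi_{\hat q}$ the cells are independent, so Lemma 2 gives $\mathbb Ee^{sW_m(\mathcal C)}\le e^{A/(1-s)}$. For $w>A$, Chernoff's bound with $s=1-\sqrt{A/w}$ bounds the probability of $W_m(\mathcal C)>w$ by $e^{-w+2\sqrt{Aw}}$. Thus, for $v\ge0$,

$$\Pi_{\hat q}\big(\sqrt{W_m(\mathcal C)}>2\sqrt A+v\big)\le e^{-v^2}.$$

Applying (13) and then Lemma 1,

$$\hat p_{(m)}^N\Big(\sqrt{W_m(\mathcal C)}>2\sqrt A+\sqrt\Lambda+\hat\delta(\mathcal C)\sqrt N+v\Big)\le e^{-v^2}.$$

Take $v=u+\sqrt{c\Lambda}$ with $u\ge0$, and note that $2\sqrt5+2<7$. There are at most $K^{c-1}$ candidates with $c$ cells, and $p_0^N\le e\,\hat p_{(m)}^N$ by (19). Therefore

$$\mathbb P(r_m>u,\ \mathcal A_m)\le e\sum_{c=1}^KK^{c-1}e^{-u^2-c\Lambda}\le e^{1-u^2}.$$

By the union bound, $\max_{m\ne t}r_m\le\sqrt{\log M}+1$ with probability tending to 1.

*The target.* On $\mathcal A_t$ and for large $N$, the visible partition $\mathcal B$ is a candidate, and $\hat\delta(\mathcal B)\le\delta+2/N$. In each cell $b$, take for $G$ the empirical law of $(\mu_x)_{x\in b}$. Since $\sum_b|b|\lambda_b=\sum_b|b|\hat\lambda_b=N$, (19) gives

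$$W_t(\mathcal B)\ge S+\sum_b\sum_{x\in b}n_t(x)\log\frac{\lambda_b}{\hat\lambda_b}\ge S-1.$$

By Lemma 3, $r_t\ge\sqrt\Phi-O_P(\sqrt\kappa)$. By (9), this exceeds $\sqrt{\log M}+1$ with probability tending to 1. ■

**Proof of Theorem 3:** The partition $\mathcal B_s$ has at most $K_0$ cells, and its width is at most $Ks^{-1/2}/\min p_0=s^{-1/2}M^{o(1)}$. So $\kappa=o(\log M)$ for $s=M^{1\pm\varepsilon}$.

For $s=M^{1-\varepsilon}$, the partition is visible and (10) implies (9). For $s=M^{1+\varepsilon}$, we have $MN\delta^2\le M^{-\varepsilon+o(1)}\to0$, and (11) implies (5). Apply Theorem 2 and Theorem 1(b), respectively. ■

**Proof of Theorem 4:** The function $\varphi$ in (12) is continuous and nonnegative, and $\varphi(1,\lambda)=0$. Put $\theta_*=e^{-(J+1)a_{2J+1}-1}$. As $\lambda\to0$, $c=\lambda+O(\lambda^2)$, and hence $\varphi(\theta,\lambda)=O(\lambda)$, uniformly for $\theta\in[\theta_*,1]$. Fix $\lambda$ so small that $\varphi(\theta,\lambda)<\min(1,a_1)$ on this interval.

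By the intermediate value theorem, there are $\theta_1,\dots,\theta_J\in(\theta_*,1)$ with

$$\log(1/\theta_j)-\varphi(\theta_j,\lambda)=(J+1)(a_{2j+1}-a_{2j-1}).$$

Define $\theta_0\in(0,1)$ by $\log(1/\theta_0)=(J+1)a_1-\sum_{j=1}^J\varphi(\theta_j,\lambda)$.

Let $\mathcal X$ consist of blocks $\mathcal X_0,\dots,\mathcal X_J$, each of size $k=\lceil N/((J+1)\lambda)\rceil$. Choose $\mathcal Y_j\subset\mathcal X_j$ of size $\lceil\theta_jk\rceil$. Let $p_1$ spread mass $1/(J+1)$ evenly on each $\mathcal Y_j$. With $a_0=0$ and $a_{2J+2}=\infty$, let

$$p_0(x)\ \propto\ 1+\frac jN+N^{-2}e^{-a_{2j}N/2}\,\mathbf 1\{x\in\mathcal Y_j\},\qquad x\in\mathcal X_j.$$

Then $Np_0(x)\to\lambda$ uniformly, $p_1/p_0$ is bounded, $\ell=O(\log N)$ and $K_0\le2J+2$. Also $D(p_1,p_0)\to(J+1)^{-1}\sum_j\log(1/\theta_j)=a_{2J+1}$.

Suppose that $a_{2i}<R<a_{2i+2}$. For small $\varepsilon$, large $N$ and $s=M^{1\pm\varepsilon}$, the partition $\mathcal B_s$ separates the blocks. It splits $\mathcal X_j$ into $\mathcal Y_j$ and its complement exactly when $j\le i$. A split block contributes $k\lambda\log(1/\theta_j)+o(N)$ to (3), and an unsplit block contributes $k\lambda\varphi(\theta_j,\lambda)+o(N)$. Hence

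$$\frac{\Phi[s]}N\to\frac1{J+1}\left(\sum_{j\le i}\log\frac1{\theta_j}+\sum_{j>i}\varphi(\theta_j,\lambda)\right)=a_{2i+1}.$$

For small $\varepsilon$, (10) holds if $R<a_{2i+1}$ and (11) holds if $R>a_{2i+1}$. Theorem 3 gives both claims. ■
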